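\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{eg}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{Conv}
\DeclareMathOperator{\spn}{span}

\title{\Large The Exact Complexity of Finding the Minimum-Norm Dual Point\\
of an Unbounded Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be an $L$-smooth convex function, possibly unbounded from below, and let $p^\star$ be the minimum-norm point of $\overline{\dom f^\ast}$.
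Sakabe showed that Nesterov's accelerated gradient method approximates $p^\star$ at the rate $\cO(k^{-2})$ when the dual divergence $D$ between the initial point and $p^\star$ is finite.
We determine the best possible guarantees exactly, for every $k$.
For deterministic methods with $k+1$ oracle calls in high dimension, the minimax value of $\|p-p^\star\|^2$ is $LD/(k+1/\sqrt2)^2$.
For dual feasible outputs, the minimax value of $\|p\|^2-\|p^\star\|^2$ is an explicit trigonometric quantity asymptotic to $\pi^2LD/(4k^2)$.
Both values are attained by simple momentum methods, and the first also gives the exact number of calls needed to detect unboundedness.
For Nesterov's method itself, we find the exact worst case of $\|p\|^2-\|p^\star\|^2$ and prove convergence to $p^\star$ without assuming $D<\infty$.
The gradients it evaluates converge to $p^\star$ if $D<\infty$, and can be unbounded otherwise.
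\end{abstract}

\paragraph{MSC-class} 90C25, 90C46, 90C60

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:primal}
 \text{minimize }\ f(x)\qquad\text{s.t. }\ x\in\RR^n,
\end{equation}
where $f$ is convex and $L$-smooth, and $\inf f=-\infty$ is allowed.
The way in which first-order methods diverge on \eqref{eq:primal} is governed by a problem for the Legendre--Fenchel conjugate $f^\ast$ \cite{HS,Sakabe}:
\begin{equation}\label{eq:dual}
 \text{minimize }\ \|p\|^2\qquad\text{s.t. }\ p\in\overline{\dom f^\ast}.
\end{equation}
If its solution $p^\star$ is nonzero, then $f$ tends to $-\infty$ in the direction $-p^\star$.
An approximation $p$ can be judged by the \emph{squared distance} $\|p-p^\star\|^2$ or, if it is feasible, by the larger \emph{dual gap} $\|p\|^2-\|p^\star\|^2$.
The quality of the initial point $x_0$ is measured by $D\coloneqq f(x_0)+f^\ast(p^\star)-\ip{p^\star}{x_0}$, which is finite exactly when $p^\star\in\dom f^\ast$.

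Sakabe \cite{Sakabe} discovered that Nesterov's accelerated gradient (NAG) method \cite{Nesterov}, run on \eqref{eq:primal}, also solves \eqref{eq:dual}.
Let $p_k$ and $q_k$ be its negative increment and negative displacement, normalized to be convex combinations of gradients.
The main theorems of \cite{Sakabe} state that, if $D<\infty$, the squared distances of $p_k$ and $q_k$ are $\cO(LD/k^2)$.
For $p^\star\ne0$ they bound the dual gaps by
\[
 \|p_k\|^2-\|p^\star\|^2=\cO\Bigl(\frac{LD}{k^2}+\frac{L^2D^2}{\|p^\star\|^2k^4}\Bigr),\qquad
 \|q_k\|^2-\|p^\star\|^2=\cO\Bigl(\frac{\log k}{k^2}\Bigr).
\]
This leads to the following question:
\begin{center}
 ($\star$)\quad How well can $p^\star$ be approximated in $k$ steps, and how close does NAG come?
\end{center}
Our main result answers the first half with equalities.

\begin{thm}[informal version of Theorem \ref{thm:minimax}]
Consider deterministic methods with $k+1$ oracle calls in dimension $n\ge2k+3$.
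The optimal worst-case squared distance is $LD/(k+1/\sqrt2)^2$.
The optimal worst-case dual gap is $2\cot^2(k\theta_k)\,LD$, where $\theta_k\in(0,\frac{\pi}{2k})$ solves $\cos(k\theta)=\sqrt2\sin(\theta/2)$.
\end{thm}

The lower bounds allow adaptive queries at arbitrary points.
The first value is attained for all $k$ at once by a momentum method without damping.
The second half of ($\star$) is answered by one inequality for the unmodified NAG method.

\begin{thm}[informal version of Theorem \ref{thm:nag}]
Let $y_0,y_1,\dots$ be the points at which NAG evaluates the gradient.
With explicit constants $M_k\sim k^2/8$, every $w\in\dom f^\ast$ satisfies
\[
 M_k\bigl(\|p_k\|^2-\|w\|^2\bigr)+\sum_{i=0}^k\|\nabla f(y_i)-w\|^2\le2L\bigl(f(x_0)+f^\ast(w)-\ip w{x_0}\bigr),
\]
and no $M_k$ can be increased.
\end{thm}

Table \ref{tab} compares the constants.
The inequality also has qualitative consequences.
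\begin{itemize}
\item The term involving $1/\|p^\star\|^2$ disappears, and the same proof removes the logarithm for $q_k$.
\item Since $w$ is arbitrary, $p_k$ and $q_k$ converge to $p^\star$ even if $D=\infty$. This case was left open in \cite[Section 4.2]{Sakabe}, already in continuous time.
\item If $D<\infty$, then $\nabla f(y_k)\to p^\star$, as the experiments in \cite{Sakabe} suggested. Example \ref{eg:counter} shows that this can fail in $\RR^2$ when $D=\infty$.
\end{itemize}

\begin{table}[htbp]
\centering
\caption{Asymptotic coefficient of $LD/k^2$ in each guarantee. A star marks a bound that is the exact worst case for every $k$.}\label{tab}
\smallskip
\begin{tabular}{lcc}\toprule
 & $\|p-p^\star\|^2$ & $\|p\|^2-\|p^\star\|^2$\\\midrule
NAG, $p_k$ \cite{Sakabe} & $800/9\approx88.9$ & $944/9\approx104.9$\\
NAG, $q_k$ \cite{Sakabe} & $128/9\approx14.2$ & grows as $\log k$\\\midrule
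NAG, $p_k$ (Corollary \ref{cor:nag}) & $16$ & $16^\ast$\\
Optimal methods (Theorem \ref{thm:minimax}) & $1^\ast$ & $\pi^2/4\approx2.47^\ast$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Background and Related Work}

\paragraph{Unbounded and infeasible problems}
Hirai and Sakabe \cite{HS} proved that the gradients along gradient descent converge to $p^\star$.
The closest work to ours is \cite{Sakabe}, from which we take the two error measures, the parameter $D$, the vectors $p_k$ and $q_k$, and the detection problem.
It also contains a bound with an arbitrary comparison point $w$ for gradient descent.
For log-sum-exp objectives, Ji, Srebro, and Telgarsky \cite{JST} had earlier derived a primal momentum method by accelerating the dual norm minimization.
For nonexpansive maps, Park and Ryu \cite{PR} gave order-optimal rates for the infimal displacement vector.
Their leading bounds involve the distance to a point where that vector is attained.
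Here this would be a solution of $\nabla f(x)=p^\star$, which need not exist even if $D<\infty$.

\paragraph{Small gradients}
If $f$ is bounded from below, then $p^\star=0$ and $D=f(x_0)-\inf f$.
The OGM-G method of Kim and Fessler \cite{KF} finds a gradient of squared norm at most about $4LD/k^2$, and Grimmer, Jo, and Park \cite{GJP} proved it exactly optimal among fixed-step methods.
Vernimmen and Glineur \cite{VG} showed that a fixed-step method that does not know $k$ cannot guarantee $o(1/k)$ for the squared norm of its last gradient.
Sakabe \cite[Section 1.1]{Sakabe} asked whether convex combinations of gradients can beat the OGM-G rate.
Theorem \ref{thm:minimax}~(c) shows that they gain an asymptotic factor of exactly four, and they need no knowledge of $k$.
The idea that energy conservation controls the averaged gradient of an undamped flow appears in Diakonikolas and Jordan \cite{DJ}; our first optimal method is a discrete counterpart.

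\paragraph{Exact oracle complexity}
Our upper bounds combine interpolation inequalities, as in performance estimation \cite{DTeb,THG}.
The hard functions follow the pattern introduced by Drori \cite{Drori} and by Drori and Taylor \cite{DT22} for problems with a minimizer, together with the resisting oracle of Nemirovski and Yudin \cite{NY}.
The link between orthogonality relations and optimal fixed-step methods is due to Drori and Taylor \cite{DT20}.
What is specific to this paper is the choice of gradient configurations around a nonzero $p^\star$ and the identities that match them to algorithms.

\subsection{Organization of This Paper}
Section \ref{sec:prelim} sets up the inequality behind all our upper bounds.
Section \ref{sec:nag} applies it to NAG.
Section \ref{sec:opt} presents the two optimal methods, and Section \ref{sec:lower} proves the matching lower bounds.
Section \ref{sec:concl} lists what remains open.

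\section{Preliminaries}\label{sec:prelim}

We write $\cF_L(\RR^n)$ for the convex functions $\RR^n\to\RR$ with $L$-Lipschitz gradient.
The conjugate of $f$ is $f^\ast(w)\coloneqq\sup_x\ip wx-f(x)$, and $\dom f^\ast$ is the set where it is finite.
This set is convex and contains all gradients of $f$.
The \emph{dual divergence} is
\[
 D_f(x,w)\coloneqq f(x)+f^\ast(w)-\ip wx,
\]
and $D\coloneqq D_f(x_0,p^\star)$ throughout.
Since $p^\star$ is the projection of $0$ onto $\overline{\dom f^\ast}$, every $p$ in that set satisfies
\begin{equation}\label{eq:proj}
 \ip{p-p^\star}{p^\star}\ge0,\qquad\text{equivalently}\qquad\|p-p^\star\|^2\le\|p\|^2-\|p^\star\|^2.
\end{equation}
Replacing $f$ by $f/L$ divides gradients, dual points, and dual divergences by $L$.
\emph{We therefore assume $L=1$ in this section and in all proofs and examples.}

We use two standard facts about $f\in\cF_1(\RR^n)$ (see \cite[Theorem 5.8]{Beck}): for all $x,y$,
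\begin{equation}\label{eq:smooth}
 f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2,\qquad
 f(y)-\inf f\ge\tfrac12\|\nabla f(y)\|^2.
\end{equation}
Given points $y_0=x_0,y_1,y_2,\dots$, we put
\[
 g_i\coloneqq\nabla f(y_i),\qquad v_i\coloneqq(y_{i-1}-g_{i-1})-(y_i-g_i)\quad(i\ge1).
\]

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] For all $w\in\dom f^\ast$ and $k\ge0$,
\begin{align}
 D_f(x_0,w)&\ge\sum_{i=1}^k\Bigl(\ip{g_i-w}{y_{i-1}-y_i}+\tfrac12\|g_i-g_{i-1}\|^2\Bigr)+\tfrac12\|g_k-w\|^2\label{eq:basic1}\\
 &=\tfrac12\|g_0-w\|^2+\sum_{i=1}^k\ip{g_i-w}{v_i}.\label{eq:basic2}
\end{align}
\item[(b)] For all $0\le i<k$, we have $\sum_{j=i+1}^k\ip{g_i-g_j}{v_j}\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $f_w\coloneqq f-\ip w\cdot$, so that $D_f(x_0,w)=f_w(y_0)-\inf f_w$.
Bounding each $f_w(y_{i-1})-f_w(y_i)$ and $f_w(y_k)-\inf f_w$ by \eqref{eq:smooth} gives \eqref{eq:basic1}.
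For \eqref{eq:basic2}, sum the identities
\[
 2\ip{g_i-w}{g_i-g_{i-1}}=\|g_i-g_{i-1}\|^2+\|g_i-w\|^2-\|g_{i-1}-w\|^2.
\]

(b) With $\phi_i\coloneqq f(y_i)-\frac12\|g_i\|^2$, the first inequality in \eqref{eq:smooth} reads $\phi_j\ge\phi_i+\ip{g_i}{(y_j-g_j)-(y_i-g_i)}$ for all $i,j$.
Hence $\sum_{j=i+1}^k\ip{g_j}{v_j}\le\phi_i-\phi_k\le\sum_{j=i+1}^k\ip{g_i}{v_j}$.
\end{proof}

\section{Nesterov's Method for Unbounded Objectives}\label{sec:nag}

In this section we find the exact worst case of the dual gap for NAG and draw its consequences.
The longer proofs are collected in Section \ref{sec:proofs}.

\subsection{Convergence Results}

Starting from $y_0\coloneqq x_0$, the method is
\begin{equation}\label{eq:nag}
 x_{i+1}\coloneqq y_i-\frac1Lg_i,\qquad y_{i+1}\coloneqq x_{i+1}+\beta_{i+1}(x_{i+1}-x_i).
\end{equation}
We treat both standard choices of momentum:
\begin{equation}\label{eq:beta}
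 \beta_i=\frac{\alpha_{i-1}-1}{\alpha_i}\quad\Bigl(\alpha_0=1,\ \alpha_{i+1}=\frac{1+\sqrt{1+4\alpha_i^2}}2\Bigr)
 \qquad\text{or}\qquad\beta_i=\frac{i-1}{i+2}.
\end{equation}
The first is Nesterov's original one.
The second, with a constant step size, is outside the analysis of \cite{Sakabe}.
Any constant step size $\eta\le1/L$ is covered by replacing $L$ with $1/\eta$.

\begin{dfn}[Normalized increment and displacement]
Let $m_0\coloneqq1$, $m_i\coloneqq1+\beta_im_{i-1}$, and $M_k\coloneqq\sum_{i=1}^km_i$. For $k\ge0$, set
\[
 p_k\coloneqq\frac{L(x_k-x_{k+1})}{m_k},\qquad
 q_{k+1}\coloneqq\frac{L(x_0-x_{k+1})}{1+M_k}=\frac{g_0+\sum_{i=1}^km_ip_i}{1+M_k}.
\]
\end{dfn}

Note that $\beta_1=0$, $m_1=1$, and $0<\beta_i<1$ for $i\ge2$.
Put $\rho_1\coloneqq1$, $\rho_i\coloneqq\rho_{i-1}/\beta_i$, and $W_i\coloneqq\sum_{j=1}^i\rho_j$.
From \eqref{eq:nag} and induction, for $i\ge1$,
\begin{equation}\label{eq:rec}
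 m_ip_i=g_i+(m_i-1)p_{i-1},\qquad W_i=\rho_im_i,\qquad W_ip_i=\sum_{j=1}^i\rho_jg_j.
\end{equation}
Thus $p_k$ and $q_k$ are convex combinations of gradients and lie in $\dom f^\ast$.
This property fixes the normalizations, so for Nesterov's momentum they are the vectors $p^{(k)}$ and $q^{(k)}$ of \cite{Sakabe}.

\begin{lem}\label{lem:m}
For both choices in \eqref{eq:beta}, $\frac14\le m_{j+1}-m_j\le\frac13$ for all $j\ge1$, and $m_j/j\to\frac14$.
In particular, $M_k\ge k(k+7)/8$ and $M_k\sim k^2/8$.
\end{lem}

\begin{thm}\label{thm:nag}
Let $f\in\cF_L(\RR^n)$ and run \eqref{eq:nag} with either choice in \eqref{eq:beta}.
For all $k\ge1$ and $w\in\dom f^\ast$,
\[
 M_k\bigl(\|p_k\|^2-\|w\|^2\bigr)+\sum_{i=0}^k\|\nabla f(y_i)-w\|^2\le2LD_f(x_0,w).
\]
\end{thm}

\begin{cor}\label{cor:nag}
In the setting of Theorem \ref{thm:nag},
\begin{enumerate}
\item[(a)] $p_k\to p^\star$ and $q_k\to p^\star$, whether or not $D$ is finite.
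\end{enumerate}
If $D<\infty$, then the following also hold.
\begin{enumerate}
\item[(b)] $\|p_k-p^\star\|^2\le\|p_k\|^2-\|p^\star\|^2\le\dfrac{2LD}{M_k}\le\dfrac{16LD}{k(k+7)}$ for all $k\ge1$.
\item[(c)] $\sum_{i=0}^\infty\|\nabla f(y_i)-p^\star\|^2\le2LD$. In particular, $\nabla f(y_k)\to p^\star$.
\item[(d)] $\|q_{k+1}\|^2-\|p^\star\|^2\le\dfrac{\|\nabla f(x_0)\|^2-\|p^\star\|^2+6LD}{1+M_k}=\cO(k^{-2})$.
\item[(e)] For fixed $f$ and $x_0$, $\|p_k\|^2-\|p^\star\|^2=o(k^{-2})$.
\end{enumerate}
\end{cor}

\begin{eg}[Exactness]
Fix $k\ge1$ and $\gamma>0$, and let $f\in\cF_1(\RR)$ satisfy $f'(x)=\gamma+\min\{\max\{x,0\},1\}$.
Then $p^\star=\gamma$.
Start from $x_0=1+(\gamma+1)M_k$, so that $D=x_0-\frac12$.
By induction, $y_i=x_0-(\gamma+1)M_i\ge1$ and $g_i=\gamma+1$ for $i\le k$.
Therefore
\[
 \frac{|p_k|^2-|p^\star|^2}D=\frac{2\gamma+1}{(\gamma+1)M_k+\frac12}\longrightarrow\frac2{M_k}\qquad(\gamma\to\infty).
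\]
So the coefficient $2/M_k$ of the dual gap in (b) is optimal for each $k$.
\end{eg}

\begin{eg}[Unbounded gradients when $D=\infty$]\label{eg:counter}
We construct $f\in\cF_1(\RR^2)$ with $\sup_k\|\nabla f(y_k)\|=\infty$, starting from $x_0=0$.
Fix $0=\vartheta_0<\vartheta_1<\dots<\pi/4$, and let $n_j\coloneqq(\cos\vartheta_j,\sin\vartheta_j)$ and $a\coloneqq(0,-1)$.
For thresholds $b_j\ge j$ chosen below, put
\[
 f_J(x)\coloneqq\ip ax+\sum_{j=1}^J2^{-j-1}\max\{\ip{n_j}x-b_j,0\}^2,\qquad f\coloneqq\lim_{J\to\infty}f_J.
\]
The sum is locally finite, and all these functions lie in $\cF_1(\RR^2)$.
The set $\dom f_J^\ast$ is $a$ plus the closed cone generated by $n_1,\dots,n_J$.
It contains $\pi_J\coloneqq a+(\sin\vartheta_J)n_J$, and
$\ip{n_j}{\pi_J}=\cos\vartheta_J\sin(\vartheta_J-\vartheta_j)$.
Hence $\pi_J$ is its minimum-norm point, and $\ip{n_{J+1}}{\pi_J}<0$.

Set $k_0\coloneqq0$, and suppose that $b_1,\dots,b_J$ and $k_J$ have been chosen.
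Run NAG on $f_J$.
Then $y_k-y_{k-1}=-g_{k-1}-(m_k-1)p_{k-1}$, and $g_k,p_k\to\pi_J$ by Corollary \ref{cor:nag}.
So $\ip{n_{J+1}}{y_k-y_{k-1}}\to+\infty$, and we can choose $k=k_{J+1}>k_J$ with
\[
 b_{J+1}\coloneqq\ip{n_{J+1}}{y_{k-1}}=\max_{i<k}\ip{n_{J+1}}{y_i}\ge J+1,\qquad\ip{n_{J+1}}{y_k}-b_{J+1}\ge4^{J+1}.
\]
The new summand has zero gradient at $y_0,\dots,y_{k-1}$, and so do all later summands.
Thus $y_0,\dots,y_k$ are also iterates for $f$.
Every summand contributes a nonnegative amount to the first coordinate of $\nabla f(y_k)$, which is therefore at least $2^{J+1}\cos(\pi/4)$.
\end{eg}

\subsection{Variable Step Sizes}

The theorems of \cite{Sakabe} are stated for a family of schemes from \cite{USM}.
It is parametrized by a sequence with $A_0=0$ and $0<\delta^+A_i\coloneqq A_{i+1}-A_i=\Theta(i)$, and it uses in \eqref{eq:nag} the step sizes and momenta
\begin{equation}\label{eq:general}
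 s_i\coloneqq\frac{(\delta^+A_i)^2}{4A_{i+1}}\le\frac1L,\qquad\beta_{i+1}\coloneqq\frac{A_i\,\delta^+A_{i+1}}{A_{i+2}\,\delta^+A_i}.
\end{equation}
The vectors $p_k$ and $q_k$ are again normalized to be convex combinations of gradients.
Up to constants, Corollary \ref{cor:nag}~(b)--(d) hold for the whole family.

\begin{prop}\label{prop:general}
For the scheme \eqref{eq:general} there is a constant $C$, depending only on the sequence $(LA_i)$, such that whenever $D<\infty$, for all $k\ge1$,
\begin{gather*}
 \|p_k\|^2-\|p^\star\|^2\le\frac{CLD}{k^2},\qquad\sum_{i=1}^\infty\|\nabla f(y_i)-p^\star\|^2\le CLD,\\
 \|q_k\|^2-\|p^\star\|^2\le\frac{C\bigl(LD+\|\nabla f(x_0)\|^2-\|p^\star\|^2\bigr)}{k^2}.
\end{gather*}
\end{prop}

\subsection{Proofs}\label{sec:proofs}

\subsubsection{Proof of Lemma \ref{lem:m}}
For the second choice, $m_j=(j+3)/4$ for $j\ge1$.
For the first, let $\epsilon_j\coloneqq\alpha_{j+1}-\alpha_j=\frac12+(\alpha_j^2+\frac14)^{1/2}-\alpha_j$.
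This sequence lies in $(\frac12,\frac23)$, decreases to $\frac12$, and satisfies $\alpha_{j+1}(\epsilon_j-\frac12)=\epsilon_j^2/2$.
Put $\tau_j\coloneqq1/(1-\beta_{j+1})=\alpha_{j+1}/(1+\epsilon_j)$. Then
\[
 \tau_{j+1}-\tau_j=\frac{\epsilon_{j+1}}{1+\epsilon_{j+1}}+\frac{\alpha_{j+1}(\epsilon_j-\epsilon_{j+1})}{(1+\epsilon_j)(1+\epsilon_{j+1})}
 \in\Bigl[\frac13,\ \frac25+\frac8{81}\Bigr]\subseteq\Bigl[\frac13,\frac12\Bigr].
\]
Since $m_{j+1}-m_j=1-m_j/\tau_j$, the first claim says that $m_j/\tau_j\in[\frac23,\frac34]$.
It holds for $j=1$, as $m_2-m_1=\beta_2=0.28\ldots$.
If it holds for $j$, then
\[
 m_{j+1}=1+(\tau_j-1)\frac{m_j}{\tau_j}\in\Bigl[\frac23\Bigl(\tau_j+\frac12\Bigr),\frac34\Bigl(\tau_j+\frac13\Bigr)\Bigr]\subseteq\Bigl[\frac23\tau_{j+1},\frac34\tau_{j+1}\Bigr].
\]
Finally, $\tau_j\sim j/3$, so $j(1-\beta_j)\to3$.
The Stolz--Ces\`aro theorem gives $\lim m_j/j=\lim W_j/(j\rho_j)=\lim1/(j-(j-1)\beta_j)=\frac14$. \qed

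\subsubsection{Proof of Theorem \ref{thm:nag}}
Put $G_i\coloneqq\|p_i\|^2-\|w\|^2$ and $\delta_i\coloneqq G_{i-1}-G_i=\|p_{i-1}\|^2-\|p_i\|^2$.

\emph{Step 1: an energy inequality.}
We have $v_i=m_ip_i$ and $g_i=p_i+(m_i-1)(p_i-p_{i-1})$. Hence
\begin{align*}
 2\ip{g_i-w}{v_i}&=m_iG_i-m_i(m_i-1)\delta_i+m_i\|p_i-w\|^2+m_i(m_i-1)\|p_i-p_{i-1}\|^2\\
 &=m_iG_i-m_i(m_i-1)\delta_i+\|g_i-w\|^2+(m_i-1)\|p_{i-1}-w\|^2.
\end{align*}
We drop the last term and apply \eqref{eq:basic2}:
\begin{equation}\label{eq:energy}
 \Sigma_k+\sum_{i=0}^k\|g_i-w\|^2\le2D_f(x_0,w),\qquad\Sigma_k\coloneqq\sum_{i=1}^k\bigl(m_iG_i-m_i(m_i-1)\delta_i\bigr).
\end{equation}
Let $c_j\coloneqq M_j-m_j^2$ and $e_j\coloneqq c_{j+1}-c_j=m_j^2-m_{j+1}(m_{j+1}-1)$.
Rearranging the sum in two ways gives
\begin{equation}\label{eq:sigma}
 \Sigma_k=M_kG_k+\sum_{j=2}^kc_j\delta_j=m_k^2G_k+\sum_{j=1}^{k-1}e_jG_j.
\end{equation}
It remains to prove that $\sum_{j=2}^kc_j\delta_j\ge0$.

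\emph{Step 2: $\|p_j\|$ decreases on average.}
Multiply Lemma \ref{lem:basic}~(b) by $\rho_i$ and sum over $1\le i<k$.
By \eqref{eq:rec} and $p_{j-1}-g_j=m_j(p_{j-1}-p_j)$,
\[
 0\le\sum_{j=2}^kW_{j-1}\ip{p_{j-1}-g_j}{v_j}=\sum_{j=2}^kW_{j-1}m_j^2\ip{p_{j-1}-p_j}{p_j}\le\frac12\sum_{j=2}^kW_{j-1}m_j^2\delta_j.
\]
As this holds for every $k$, summation by parts yields
\begin{equation}\label{eq:abel}
 \sum_{j=2}^k\ell_j\delta_j\ge0\quad\text{whenever }\Bigl(\frac{\ell_j}{W_{j-1}m_j^2}\Bigr)_{j\ge2}\text{ is nonnegative and nonincreasing.}
\end{equation}

\emph{Step 3: the weights $\ell_j=c_j$ are admissible.}
With $d\coloneqq m_{j+1}-m_j\in[\frac14,\frac13]$ we have $e_j=(1-2d)m_j+d(1-d)$. Thus, for $j\ge1$,
\begin{equation}\label{eq:e}
 \frac{m_j}3\le e_j\le\frac{m_j}2+\frac29\le\frac34m_j.
\end{equation}
Let $N_j\coloneqq m_j(m_j-1)$.
Then $N_{j+1}-N_j=m_j-e_j\le2e_j$ and $N_1=c_1=0$, so $0\le N_j\le2c_j$.
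Moreover, $m_{j+1}^2-N_j\ge\frac32m_j\ge2e_j$.
It follows that
\[
 c_{j+1}N_j=c_jN_j+e_jN_j\le c_j(N_j+2e_j)\le c_jm_{j+1}^2.
\]
For $j\ge2$, \eqref{eq:rec} gives $W_jN_j=W_{j-1}m_j^2$.
So the last inequality says that $c_{j+1}/(W_jm_{j+1}^2)\le c_j/(W_{j-1}m_j^2)$, and \eqref{eq:abel} applies. \qed

\subsubsection{Proof of Corollary \ref{cor:nag}}
Theorem \ref{thm:nag} gives $\limsup_k\|p_k\|\le\|w\|$ for each $w\in\dom f^\ast$, hence $\limsup_k\|p_k\|\le\|p^\star\|$.
By \eqref{eq:proj}, $p_k\to p^\star$, and the weighted averages $q_k$ have the same limit.
This proves (a).

Now take $w=p^\star$, so that all $G_i\ge0$.
Then (b) and (c) are immediate.
From \eqref{eq:energy}, \eqref{eq:sigma}, and \eqref{eq:e} we get $\sum_{i\ge1}m_iG_i\le6D$, and (d) follows by Jensen's inequality.
For (e), use \eqref{eq:abel} with $\ell_j\coloneqq m_{j-1}m_j^2$, for which the ratio is the decreasing sequence $1/\rho_{j-1}$. This gives
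\[
 \ell_kG_k\le\ell_2G_1+\sum_{j=2}^{k-1}(\ell_{j+1}-\ell_j)G_j=\cO\Bigl(\sum_{j=1}^{k-1}j^2G_j\Bigr)=o(k),
\]
by Kronecker's lemma and $\sum_jjG_j<\infty$.
Since $\ell_k=\Theta(k^3)$, (e) follows. \qed

\subsubsection{Proof of Proposition \ref{prop:general}}
Here let $m_0\coloneqq s_0$ and $m_i\coloneqq s_i+\beta_im_{i-1}$.
Then $x_i-x_{i+1}=m_ip_i$, and for $i\ge1$,
\[
 m_ip_i=s_ig_i+\beta_im_{i-1}p_{i-1},\qquad y_{i-1}-y_i=s_{i-1}g_{i-1}+\beta_im_{i-1}p_{i-1}.
\]
Solving the recurrences, as in \cite[Section 5]{Sakabe}, gives for $k\ge1$
\begin{equation}\label{eq:generalp}
 m_k=\frac{\delta^+A_k\sum_{i=1}^kA_i\delta^+A_i}{4A_kA_{k+1}}=\Theta(k),\qquad
 p_k=\frac{\sum_{i=1}^kA_i(\delta^+A_i)g_i}{\sum_{i=1}^kA_i\delta^+A_i}.
\end{equation}
Also $0<\inf_is_i$ and $s_i\le1$.
Write $h_i\coloneqq g_i-p^\star$, $r_i\coloneqq p_i-p^\star$, and $\eta_i\coloneqq\ip{h_i}{p^\star}\ge0$.
In \eqref{eq:basic1} with $w=p^\star$, use $\|h_k\|^2\ge s_k\|h_k\|^2$ together with
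\begin{gather*}
 s_{i-1}\ip{h_i}{h_{i-1}}+\tfrac12\|h_i-h_{i-1}\|^2\ge\tfrac{s_{i-1}}2\bigl(\|h_i\|^2+\|h_{i-1}\|^2\bigr),\\
 \tfrac{s_i}2\|h_i\|^2+\beta_im_{i-1}\ip{h_i}{r_{i-1}}=\tfrac1{2s_i}\bigl(m_i^2\|r_i\|^2-\beta_i^2m_{i-1}^2\|r_{i-1}\|^2\bigr).
\end{gather*}
The result is
\[
 D\ge\sum_{i=1}^k\Bigl((s_{i-1}+\beta_im_{i-1})\eta_i+\frac{s_{i-1}}2\|h_i\|^2+\frac{m_i^2\|r_i\|^2-\beta_i^2m_{i-1}^2\|r_{i-1}\|^2}{2s_i}\Bigr).
\]
We have $\beta_1=0$ and $\frac1{s_i}-\frac{\beta_{i+1}^2}{s_{i+1}}=\frac1{s_i}\bigl(1-\frac{A_i^2}{A_{i+1}A_{i+2}}\bigr)\ge\frac{\delta^+A_i}{A_{i+1}}=\Theta(1/i)$. Hence
\[
 k^2\|r_k\|^2+\sum_{i=1}^k\bigl(i\|r_i\|^2+i\eta_i+\|h_i\|^2\bigr)=\cO(D).
\]
By \eqref{eq:generalp}, $G_k\coloneqq\|p_k\|^2-\|p^\star\|^2=\|r_k\|^2+2\ip{r_k}{p^\star}=\|r_k\|^2+\cO\bigl(k^{-4}\sum_{i=1}^ki^3\eta_i\bigr)$.
Therefore $k^2G_k=\cO(D)$ and $\sum_{k\ge1}kG_k=\cO(D)$.
Jensen's inequality for $q_k=\sum_{i=0}^{k-1}m_ip_i/\sum_{i=0}^{k-1}m_i$, where $p_0=g_0$, gives the last claim. \qed

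\section{Optimal Methods}\label{sec:opt}

We now choose the query points so that \eqref{eq:basic2} collapses to one or two squares.

\subsection{Squared Distance}

Let $\kappa_k\coloneqq k+1/\sqrt2$. Starting from $y_0\coloneqq x_0$, define
\begin{equation}\label{eq:undamped}
 S_i\coloneqq\frac{g_0}{\sqrt2}+\sum_{j=1}^ig_j,\qquad y_{i+1}\coloneqq y_i-\frac1L(g_i+2S_i),\qquad\bar p_i\coloneqq\frac{S_i}{\kappa_i}.
\end{equation}
The output $\bar p_i$ is a convex combination of gradients, and no iteration budget is needed.

\begin{thm}\label{thm:dist}
Let $f\in\cF_L(\RR^n)$ and $D<\infty$. Then $\|\bar p_k-p^\star\|^2\le LD/\kappa_k^2$ for all $k\ge0$.
\end{thm}
\begin{proof}
Put $h_i\coloneqq g_i-p^\star$ and $\tilde S_i\coloneqq S_i-\kappa_ip^\star$.
Then $\|\tilde S_0\|^2=\frac12\|h_0\|^2$, $\tilde S_i=\tilde S_{i-1}+h_i$, and
$v_i=g_i+2S_{i-1}=h_i+2\tilde S_{i-1}+(1+2\kappa_{i-1})p^\star$.
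By \eqref{eq:proj},
\[
 \ip{h_i}{v_i}\ge\ip{h_i}{h_i+2\tilde S_{i-1}}=\|\tilde S_i\|^2-\|\tilde S_{i-1}\|^2.
\]
So \eqref{eq:basic2} with $w=p^\star$ telescopes to $D\ge\|\tilde S_k\|^2$.
\end{proof}

\subsection{Dual Gap}

Fix $k\ge1$. By monotonicity there is a unique $\theta=\theta_k\in(0,\frac\pi{2k})$ with
\begin{equation}\label{eq:theta}
 \cos(k\theta)=\sqrt2\sin(\theta/2).
\end{equation}
Put $R\coloneqq1/(2\sin(\theta/2))$ and $T\coloneqq R\sin(k\theta)$.
Since $R\cos(k\theta)=1/\sqrt2$, we have
\[
 R^2-T^2=\tfrac12,\qquad T^{-2}=2\cot^2(k\theta).
\]
Moreover, $T\ge\sin(k\theta)/\theta\ge2k/\pi$.
As $k\to\infty$, \eqref{eq:theta} forces $k\theta_k\to\pi/2$, so $T\sim2k/\pi$.
Define nonnegative weights
\[
 (a_0,b_0)\coloneqq\Bigl(0,\frac1{\sqrt2}\Bigr),\qquad
 (a_i,b_i)\coloneqq\Bigl(\cos\bigl((k-i+\tfrac12)\theta\bigr),\ \sin\bigl((k-i+\tfrac12)\theta\bigr)\Bigr)\quad(1\le i\le k).
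\]
Their sums telescope: for $0\le j\le k$,
\begin{equation}\label{eq:tails}
 \sum_{i=j+1}^ka_i=R\sin((k-j)\theta),\qquad\sum_{i=j+1}^kb_i=R-R\cos((k-j)\theta).
\end{equation}
In particular, $\sum_{i=0}^ka_i=T$ and $\sum_{i=0}^kb_i=R$.
The method starts from $y_0\coloneqq x_0$ and sets
\begin{equation}\label{eq:trig}
 y_i\coloneqq y_{i-1}-\frac1L\Bigl(g_{i-1}+2a_i\sum_{j<i}a_jg_j+2b_i\sum_{j<i}b_jg_j\Bigr)\quad(1\le i\le k),\qquad
 \hat p\coloneqq\frac1T\sum_{i=0}^ka_ig_i.
\end{equation}
It stores two running sums, and $\hat p$ is a convex combination of gradients.
The next identity gives the upper bound and will also be used for the lower bound.

\begin{lem}\label{lem:identity}
Let $g_0,\dots,g_k,w$ be arbitrary vectors.
Put $v_i\coloneqq g_i+2\sum_{j<i}(a_ia_j+b_ib_j)g_j$, $\hat p\coloneqq T^{-1}\sum_ia_ig_i$, and $\hat q\coloneqq R^{-1}\sum_ib_ig_i$. Then
\[
 \tfrac12\|g_0-w\|^2+\sum_{i=1}^k\ip{g_i-w}{v_i}=T^2\bigl(\|\hat p\|^2-\|w\|^2\bigr)+R^2\|\hat q-w\|^2.
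\]
\end{lem}
\begin{proof}
The terms without $w$ agree because $a_0^2+b_0^2=\frac12$ and $a_i^2+b_i^2=1$ for $i\ge1$.
The coefficients of $\|w\|^2$ agree because $R^2-T^2=\frac12$.
The coefficient of $-\ip w{g_j}$ on the right is $2Rb_j$.
By \eqref{eq:tails}, on the left it is
\[
 1+2\sum_{i>j}(a_ia_j+b_ib_j)=2Rb_j+1+2R\bigl[a_j\sin((k-j)\theta)-b_j\cos((k-j)\theta)\bigr].
\]
The bracket equals $-\sin(\theta/2)=-1/(2R)$, by the subtraction formula if $j\ge1$ and by \eqref{eq:theta} if $j=0$.
\end{proof}

\begin{thm}\label{thm:gap}
Let $f\in\cF_L(\RR^n)$. For every $w\in\dom f^\ast$, the output of \eqref{eq:trig} satisfies
\[
 \|\hat p\|^2-\|w\|^2\le2\cot^2(k\theta_k)\,LD_f(x_0,w)\le\frac{\pi^2LD_f(x_0,w)}{4k^2}.
\]
\end{thm}
\begin{proof}
For the points \eqref{eq:trig}, the vectors $v_i$ of Section \ref{sec:prelim} are those of Lemma \ref{lem:identity}.
Combine that lemma with \eqref{eq:basic2}.
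\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we show that no deterministic method improves on Theorems \ref{thm:dist} and \ref{thm:gap}.

\begin{dfn}
A \emph{$k$-step method} deterministically and adaptively selects $k+1$ points $y_0,\dots,y_k\in\RR^n$, receives $f(y_i)$ and $\nabla f(y_i)$ for each, and returns an output.
It may depend on all the problem parameters, and $y_0\ne x_0$ is allowed.
It is \emph{feasible} if its output lies in $\overline{\dom f^\ast}$ for every $f\in\cF_L(\RR^n)$.
\end{dfn}

All methods above are feasible.
A requirement of this kind is needed for the dual gap, since otherwise one could return $0$.

\begin{thm}\label{thm:minimax}
Let $k\ge1$, $n\ge2k+3$, $x_0\in\RR^n$, and $L,\Delta>0$.
Let $\mathcal C\coloneqq\{f\in\cF_L(\RR^n)\mid D_f(x_0,p^\star)\le\Delta\}$, and let $p\in\RR^n$ denote the output of a $k$-step method.
\begin{enumerate}
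\item[(a)] $\displaystyle\min_{\text{all methods}}\ \sup_{f\in\mathcal C}\|p-p^\star\|^2=\frac{L\Delta}{(k+1/\sqrt2)^2}$.
\item[(b)] $\displaystyle\min_{\text{feasible methods}}\ \sup_{f\in\mathcal C}\bigl(\|p\|^2-\|p^\star\|^2\bigr)=2\cot^2(k\theta_k)\,L\Delta$.
\item[(c)] $\displaystyle\min_{\text{feasible methods}}\ \sup_{f\in\mathcal C,\ \inf f>-\infty}\|p\|^2=\frac{L\Delta}{(k+1/\sqrt2)^2}$.
\end{enumerate}
Method \eqref{eq:undamped} attains (a) and (c), and method \eqref{eq:trig} attains (b).
\end{thm}

\paragraph{Detecting unboundedness}
Suppose we are promised that $D_f(x_0,w)\le\Delta$ for all $w\in\dom f^\ast$.
For $x_0=0$ this is the condition ``$f^\ast\le M$'' of \cite{Sakabe}, with $\Delta=M+f(0)$, and it holds in geometric programming.
The test of \cite{Sakabe} is guaranteed to detect unboundedness after about $3.77\sqrt{L\Delta}/\|p^\star\|$ steps.
The exact threshold is as follows.

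\begin{cor}\label{cor:detect}
Let $k\ge1$, $n\ge2k+3$, and $\gamma>0$.
Under this promise, a $k$-step method that always distinguishes $\inf f>-\infty$ from $\|p^\star\|\ge\gamma$ exists if and only if $(k+1/\sqrt2)\gamma>\sqrt{L\Delta}$.
\end{cor}

\subsection{Hard Functions}

In our hard instances $\dom f^\ast$ is a simplex, each query reveals at most one new vertex, and $p^\star$ is the last vertex.

\begin{dfn}
A \emph{chain} consists of linearly independent $\omega_0,\dots,\omega_k\in\RR^{k+2}$ and a vector $w\in\RR^{k+2}$ such that
\begin{equation}\label{eq:chain}
 \ip{\omega_i-w}{\omega_j}=0\quad(0\le j<i\le k),\qquad\ip{\omega_i-w}w\ge0\quad(0\le i\le k).
\end{equation}
We put $V_i\coloneqq\spn\{\omega_j\mid j<i\}$ and $\sigma_i\coloneqq\ip{\omega_i-w}{\omega_i}\ge0$.
The \emph{cost} of the chain is $E\coloneqq\frac12\|\omega_0-w\|^2+\sum_{i=1}^k\sigma_i$.
\end{dfn}

\begin{lem}\label{lem:hard}
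Fix a chain and a $k$-step method on $\RR^n$, where $n\ge2k+3$.
There are linear isometries $U_\pm\colon\RR^{k+2}\to\RR^n$, equal on $V_{k+1}$ and opposite on $V_{k+1}^\perp$, and functions $f_+,f_-,f_\circ\in\cF_1(\RR^n)$ with the following properties.
\begin{enumerate}
\item[(a)] The method receives the same answers on all three functions.
\item[(b)] The minimum-norm dual point of $f_\pm$ is $U_\pm w$, and $D_{f_\pm}(x_0,U_\pm w)\le E$.
\item[(c)] $\dom f_\circ^\ast=U_+\conv\{\omega_0,\dots,\omega_k\}$.
\item[(d)] If $w=0$, then each of the three functions satisfies $D_f(x_0,\cdot)\le E$ on $\dom f^\ast$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\omega_{k+1}\coloneqq w$ and $\zeta_j\coloneqq\sum_{i=0}^{j-1}\sigma_i$.
For $0\le m\le k+1$ define
\[
 F_m(\xi)\coloneqq\max_z\ \sum_{j=0}^mz_j\bigl(\ip{\omega_j}\xi-\zeta_j\bigr)-\frac12\Bigl\|\sum_{j=0}^mz_j\omega_j\Bigr\|^2,
\]
where $z$ ranges over probability vectors.
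This is the conjugate of the closed $1$-strongly convex function
\[
 F_m^\ast(p)=\tfrac12\|p\|^2+\min\Bigl\{\sum_jz_j\zeta_j\Bigm|\sum_jz_j\omega_j=p\Bigr\},
\]
whose domain is $\conv\{\omega_0,\dots,\omega_m\}$.
Hence $F_m\in\cF_1(\RR^{k+2})$ (see \cite[Theorem 5.26]{Beck}), and $\nabla F_m(\xi)=\sum_jz_j\omega_j$ for any maximizer $z$.

We claim that, for $0\le i\le k$ and $i\le m\le k+1$,
\begin{equation}\label{eq:zero}
 \xi\in V_i\quad\Longrightarrow\quad F_m(\xi)=F_i(\xi)\ \text{ and }\ \nabla F_m(\xi)=\nabla F_i(\xi)\in V_{i+1}.
\end{equation}
Take a maximizer $z$ for $F_i(\xi)$, extend it by zeros, and let $p\coloneqq\sum_jz_j\omega_j\in V_{i+1}$.
The partial derivatives at $z$ of the concave objective defining $F_m(\xi)$ are $\partial_j=\ip{\omega_j}{\xi-p}-\zeta_j$.
For $j>i$, \eqref{eq:chain} gives $\omega_j-w\perp V_{i+1}$ and $\omega_i-w\perp V_i$. Therefore
\[
 \partial_j-\partial_i=-\ip{\omega_i-w}{\xi-p}-(\zeta_j-\zeta_i)=z_i\sigma_i-(\zeta_j-\zeta_i)\le0.
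\]
Thus $z$ is still supported on indices with the largest partial derivative.
It is therefore a maximizer for $F_m(\xi)$, which proves \eqref{eq:zero}.

Choose an orthonormal basis $\mathbf e_0,\dots,\mathbf e_{k+1}$ of $\RR^{k+2}$ with $V_i=\spn\{\mathbf e_j\mid j<i\}$ for $i\le k+1$.
We construct its images $u_i$ while running the method.
When $y_i$ is queried, pick a unit vector $u_i$ orthogonal to $u_0,\dots,u_{i-1}$ and to $y_0-x_0,\dots,y_i-x_0$.
Put $\xi_i\coloneqq\sum_{j<i}\ip{u_j}{y_i-x_0}\mathbf e_j\in V_i$.
Answer with the value $F_i(\xi_i)$ and the gradient $\sum_{j\le i}\ip{\nabla F_i(\xi_i)}{\mathbf e_j}u_j$.
At the end, pick a unit vector $u_{k+1}$ orthogonal to $u_0,\dots,u_k$ and to all $y_i-x_0$.
These choices are possible because $n\ge2k+3$.
Define $U_\pm\mathbf e_j\coloneqq u_j$ for $j\le k$, $U_\pm\mathbf e_{k+1}\coloneqq\pm u_{k+1}$, and
\[
 f_\pm(x)\coloneqq F_{k+1}\bigl(U_\pm^\top(x-x_0)\bigr),\qquad f_\circ(x)\coloneqq F_k\bigl(U_+^\top(x-x_0)\bigr).
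\]
Since $U_\pm^\top(y_i-x_0)=\xi_i$, \eqref{eq:zero} shows that all three functions produce the given answers. This is (a).

If $f=F_m(U^\top(\cdot-x_0))$ with $U$ an isometry, then $\dom f^\ast=U\dom F_m^\ast$ and $D_f(x_0,Up)=F_m(0)+F_m^\ast(p)$.
This gives (c).
Together with the second condition in \eqref{eq:chain}, it also identifies the minimum-norm point in (b).
By \eqref{eq:zero}, $F_m(0)=F_0(0)=-\frac12\|\omega_0\|^2$, so
\[
 D_f(x_0,U\omega_j)\le-\tfrac12\|\omega_0\|^2+\tfrac12\|\omega_j\|^2+\zeta_j\qquad(j\le m).
\]
For $j=k+1$ the right-hand side equals $E$, which completes (b).
If $w=0$, then $\sigma_j=\|\omega_j\|^2$, so the right-hand side is at most $E$ for every $j$.
Convexity of $D_f(x_0,\cdot)$ now gives (d).
\end{proof}

\subsection{Proofs}

The upper bounds in Theorem \ref{thm:minimax} are Theorems \ref{thm:dist} and \ref{thm:gap}.
Scaling a chain multiplies its cost and all squared norms by the same factor.
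We can thus always arrange $E=\Delta$, and it suffices to bound the ratio of the error to $E$ from below.

\subsubsection{Proof of Theorem \ref{thm:minimax} (a) and (c)}
Take pairwise orthogonal $h_0,\dots,h_k,w\in\RR^{k+2}$ with $\|h_0\|^2=\sqrt2$ and $\|h_i\|=1$ for $i\ge1$.
Then $\omega_i\coloneqq w+h_i$ and $w$ form a chain with
\[
 E=\kappa_k=\sum_{i=0}^k\|h_i\|^{-2}.
\]

For (a), let $w\ne0$.
The vector $\nu\coloneqq w/\|w\|^2-\sum_ih_i/\|h_i\|^2$ is orthogonal to all $\omega_i$, and $\ip\nu w=1$.
Hence $\|U_+w-U_-w\|=2/\|\nu\|$.
The method returns the same $p$ for $f_+$ and $f_-$, so for one of them
\[
 \|p-p^\star\|^2\ge\frac1{\|\nu\|^2}=\frac1{\kappa_k+\|w\|^{-2}}.
\]
As $\|w\|\to\infty$, this tends to $E/\kappa_k^2$.

For (c), let $w=0$.
Then $f_+(x_0)-\inf f_+=D_{f_+}(x_0,0)\le E$.
By Lemma \ref{lem:hard}~(a) and (c), the output of a feasible method on $f_+$ is $U_+\sum_iz_ih_i$ for a probability vector $z$.
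The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \Bigl\|\sum_iz_ih_i\Bigr\|^2=\sum_iz_i^2\|h_i\|^2\ge\frac1{\kappa_k}=\frac E{\kappa_k^2},
\end{equation}
as required. \qed

\subsubsection{Proof of Theorem \ref{thm:minimax} (b)}
We look for a chain in which $\hat p$ is almost the best convex combination of the $\omega_i$, while $\hat q$ is almost $w$.
Define probability vectors by $\lambda_i\coloneqq a_i/T$ and $\mu_i\coloneqq b_i/R>0$.
The ratios $r_i\coloneqq\lambda_i/\mu_i$ increase with $i$, because $a_0=0$ and $a_i/b_i=\cot((k-i+\frac12)\theta)$ for $i\ge1$.
So the backward recursion
\begin{equation}\label{eq:t}
 t_i\Bigl(1+\sum_{j<i}\mu_j(r_i-r_j)\Bigr)=1+\sum_{j>i}t_j\mu_j(r_j-r_i)\qquad(i=k,\dots,0)
\end{equation}
defines a positive vector $t\in\RR^{k+1}$.
Let $H$ be the symmetric matrix with off-diagonal entries $H_{ij}\coloneqq-t_{\max\{i,j\}}$ and with its diagonal determined by $H\mu=0$. Then
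\[
 z^\top Hz=\sum_{j<i}t_i\mu_i\mu_j\Bigl(\frac{z_i}{\mu_i}-\frac{z_j}{\mu_j}\Bigr)^2\ge0,\qquad
 (H\lambda)_i=\sum_{j\ne i}t_{\max\{i,j\}}\mu_j(r_i-r_j).
\]
Thus \eqref{eq:t} says that $t+H\lambda$ is the all-ones vector.
Consequently, $\lambda$ minimizes the convex function $\Phi(z)\coloneqq2t^\top z+z^\top Hz$ over probability vectors, and $\Phi(\lambda)>0$.

For $\varepsilon>0$ and $\Gamma>\|t\|^2/\varepsilon$, the matrix
\[
 \begin{pmatrix}H+\varepsilon I&t\\t^\top&\Gamma\end{pmatrix}
\]
is positive definite.
It is therefore the Gram matrix of a basis $h_0,\dots,h_k,w$ of $\RR^{k+2}$.
Put $\omega_i\coloneqq w+h_i$.
This is a chain, since $\ip{h_i}w=t_i>0$ and $\ip{h_i}{\omega_j}=t_i+H_{ij}=0$ for $j<i$.

By Lemma \ref{lem:hard}~(a) and (c), the output of a feasible method on $f_+$ is $p=U_+\sum_iz_i\omega_i$ for a probability vector $z$.
As $p^\star=U_+w$,
\[
 \|p\|^2-\|p^\star\|^2=\Phi(z)+\varepsilon\|z\|^2\ge\Phi(\lambda).
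\]
To compute the cost, apply Lemma \ref{lem:identity} with $g_i=\omega_i$.
By \eqref{eq:chain} we have $\ip{\omega_i-w}{v_i}=\sigma_i$, so the left-hand side of the identity is $E$.
Since $H\mu=0$, we obtain
\[
 E=T^2\bigl(\Phi(\lambda)+\varepsilon\|\lambda\|^2\bigr)+\varepsilon R^2\|\mu\|^2.
\]
Hence $\Phi(\lambda)/E\to T^{-2}=2\cot^2(k\theta_k)$ as $\varepsilon\to0$. \qed

\subsubsection{Proof of Corollary \ref{cor:detect}}
Suppose that $\kappa_k\gamma>\sqrt\Delta$ and run \eqref{eq:undamped}.
If $\inf f>-\infty$, then $p^\star=0\in\dom f^\ast$, and Theorem \ref{thm:dist} gives $\|\bar p_k\|\le\sqrt\Delta/\kappa_k<\gamma$.
If $\|p^\star\|\ge\gamma$, then $\|\bar p_k\|\ge\gamma$ because $\bar p_k\in\dom f^\ast$.

Suppose that $\kappa_k\gamma\le\sqrt\Delta$.
Take the chain from the proof of Theorem \ref{thm:minimax}~(c), scaled so that $E=\Delta$.
By Lemma \ref{lem:hard}, $f_+$ and $f_\circ$ satisfy the promise and give the same answers.
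The first is bounded from below.
By \eqref{eq:cs}, the second has $\|p^\star\|\ge\sqrt\Delta/\kappa_k\ge\gamma$. \qed

\section{Concluding Remarks}\label{sec:concl}

We have determined the deterministic oracle complexity of problem \eqref{eq:dual} in high dimension for both error measures.
For the dual gap, the increments of NAG need asymptotically $8/\pi$ times as many iterations as the optimal method.
In exchange, NAG also minimizes $f$ at the accelerated rate when a minimizer exists, which we do not claim for \eqref{eq:undamped} or \eqref{eq:trig}.
The best trade-off between the primal and dual guarantees is open.

Method \eqref{eq:trig} needs $k$ in advance, and we do not know whether the constant $\pi^2/4$ can be reached without it.
We have also not determined the exact worst case of the squared distance for NAG, nor exact constants for the variable step sizes \eqref{eq:general}.
Finally, our lower bounds do not address randomized methods or fixed dimension.

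\end{document}
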